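# How Fast Does Spatio-Temporal Gaussian Regression Forget?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) regression of a time-varying field is often run on a finite buffer of recent measurements. For a separable kernel $K_{\rm s}(x,x')h(t-t')$ we determine how much accuracy a buffer of duration $L$ can lose, in the worst case over spatial kernels, sampling patterns and noise levels. For every $L$ the loss is given exactly by a Nevanlinna–Pick problem that involves $h$ alone. For positive rational spectra it has exact order $e^{-\gamma_*L}$, where $\gamma_*$ is the largest $\gamma$ such that $h(\tau)\cosh(\gamma\tau)$ is still a covariance. This rate can be far below the decay rate of $h$. Under periodic sampling we prove that moving sensors and missing data at most double the worst-case memory of a fixed array, and that the factor two is optimal. Finally, we show that a restarted Kalman regressor recovers the minimum variance estimate at rate $\gamma_*$, whatever the number of locations.

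## 1 Introduction

The cost of GP regression grows cubically with the number of data, so a field that is monitored indefinitely calls for a bounded-memory estimator. One option is truncated GP regression, which keeps only recent measurements [2]. Another is the Kalman regressor of Todescato, Carron, Carli, Pillonetto and Schenato [1]. It is exact for separable kernels with rational temporal spectrum, and it allows any spatial kernel and any time-varying choice of active sensors. When the location set changes, its state is reinitialized suboptimally.

Both methods rely on old information becoming irrelevant. In [1] the truncated estimator's window is chosen from the width of the temporal kernel, and the reinitialized filter is shown to recover exponentially, at an unspecified rate. However, the value of an old measurement depends on its correlation with the present *given the newer measurements*, and this depends on where those were taken. We therefore ask: **what buffer does the temporal kernel guarantee to be sufficient, whatever the spatial kernel and the sampling pattern?**

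Earlier results answer neighbouring questions. Xu, Choi and Oh [2] bound the truncation error through quantities that depend on the particular data set. Stability theorems for Kalman filters [3, 4, 5], and finite-window bounds derived from Riccati convergence [6], give forgetting factors that depend on the observation model. Decay estimates for inverse matrices [7, 8], also used for multivariate time series [9], can be dimension-free, but they depend on a condition number and do not identify the optimal exponent for a given $h$. Sharp results are classical for a single stationary sequence [10, 11], that is, for one fixed sensor.

Our contributions are the following.

- We give an exact formula for the worst-case loss at every buffer length (Proposition 4). For periodic sampling we characterize the kernels for which it tends to zero (Proposition 5).
- We identify the optimal exponent $\gamma_*$. For positive rational spectra the upper and lower bounds match up to a constant, even if the sampling instants are arbitrary (Proposition 6).
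- We prove that arbitrary sampling patterns on a periodic clock at most double the worst-case memory of a fixed array, and that two is the best constant (Proposition 11). The same bound holds for a prescribed noise floor and number of sensors (Corollary 12).
- We make the asymptotic optimality result of [1] quantitative, with a rate that is uniform in the sensor set and optimal for periodic sampling (Proposition 13).

Three ideas are borrowed. Exponential weights as a route to decay estimates go back to Combes and Thomas [12]. The duality in Proposition 4 follows the method of Sarason [13] and of Davidson and Hamilton [14] for Nevanlinna–Pick distance formulas. Lemma 14 is a version of the link between prediction and analytic continuation in [11].

Section 2 collects preliminaries and Section 3 states the problem. Sections 4 and 5 treat the exact loss and its rate. Section 6 compares fixed and moving sensors, Section 7 treats the restarted filter, and Section 8 concludes. Proofs are in the Appendix.

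## 2 Preliminaries

For a random variable we write $\|X\|=(\mathbb EX^2)^{1/2}$. Euclidean and operator norms are written $|\cdot|$.

### 2.1 Temporal kernels

Time runs on a *clock* $\mathbb T$, which is either periodic, $\mathbb T=T\mathbb Z$, or free, $\mathbb T=\mathbb R$. On the periodic clock, integrals over time denote sums.

Let $h$ be a real stationary covariance on $\mathbb T$ with $h(0)=1$ and spectral density $S$. For every finite $D\subset\mathbb T$ the matrix $\Gamma_D=[h(t-u)]_{t,u\in D}$ is then nonsingular. The decay rate of $h$ is
$$\beta=\sup\{b\ge0:\ h(\tau)=O(e^{-b|\tau|})\}.$$
In the strip $|\operatorname{Im}z|<\beta$ the function $S(z)=\int_{\mathbb T}h(\tau)e^{-iz\tau}d\tau$ is analytic, and
$$\operatorname{Re}S(\xi+i\gamma)=\int_{\mathbb T}h(\tau)\cos(\xi\tau)\cosh(\gamma\tau)\,d\tau. \tag{1}$$

### 2.2 Multipliers

For $\chi:\mathbb T\to\mathbb R$, the *multiplier norm* $\|\chi\|_h$ is the least $c\ge0$ for which the kernel
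$$\big(c^2-\chi(t)\chi(u)\big)\,h(t-u)$$
is positive semidefinite, and is $\infty$ if there is no such $c$. In particular $|\chi(t)|\le\|\chi\|_h$.

If $Z_t$ is a scalar process with covariance $h$, then $\|\chi\|_h$ is the norm of the linear operator $M_\chi:Z_t\mapsto\chi(t)Z_t$. It is also the norm of pointwise multiplication by $\chi$ on the reproducing kernel Hilbert space (RKHS) of $h$ [15, Ch. 5]. The squared RKHS norm of a function with Fourier transform $\Phi$ is proportional to $\int|\Phi|^2/S$.

### 2.3 Stationary sequences

We use three classical facts about sequences on $T\mathbb Z$; see [16, Chs. 8–9].

**(K)** Let $Y$ have spectral density $W$ with $\inf W>0$, and let $\ell_j$ be the Fourier coefficients of $\log W$. Its one-step prediction error filter is the bounded analytic function
$$a(\zeta)=\sum_{j\ge0}a_j\zeta^j=\exp\Big(-\sum_{j\ge1}\ell_j\zeta^j\Big),\qquad|\zeta|<1,$$
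and $|a(e^{i\omega T})|^2W(\omega)=e^{\ell_0}$ almost everywhere.

**(HS1)** A sequence is *completely regular* if the maximal correlation between its spans over $t\le0$ and $t\ge L$ tends to zero as $L\to\infty$. This holds if and only if its density is $|p(e^{i\omega T})|^2e^{\varphi(\omega)}$, where $p$ is a polynomial with all zeros on the unit circle and $\varphi$ is real and of vanishing mean oscillation (VMO) [10, 17].

**(HS2)** If $\varphi\in\mathrm{VMO}$, then $e^\varphi$ is integrable, and a sequence with density $e^\varphi$ has a positive angle between its spans over $t<0$ and $t\ge0$ [17, 18].

## 3 Problem Formulation

**Assumption 1 (Separable kernel).** The field $f$ on $\mathcal X\times\mathbb T$ is zero-mean Gaussian with covariance $K_{\rm s}(x,x')h(t-t')$, where $h$ is as in Section 2.1.

This assumption holds throughout. We call $h$ *rational* if $S$ is strictly positive on the real axis and is a nonconstant rational function of $\omega$ (free clock) or of $e^{i\omega T}$ (periodic clock). Every kernel with a rational continuous-time spectrum, as assumed in [1], is rational on every periodic clock.

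**Definition 2 (Experiment).** An experiment consists of a set $\mathcal X$, a kernel $K_{\rm s}$, and finitely many measurements
$$y_j=f(x_j,t_j)+v_j$$
at deterministic points of $\mathcal X\times\mathbb T$. The noises $v_j\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$, are independent of each other and of $f$.

Measurements with $t_j\le0$ are called *old*. For a random variable $g$, the minimum variance estimate and the truncated estimate are
$$\widehat g=\mathbb E[g\mid\text{all }y_j],\qquad \bar g=\mathbb E[g\mid y_j:\ t_j>0].$$

**Definition 3 (Worst-case loss).** For $L\in\mathbb T$, $L>0$, let
$$\rho(L)=\sup\frac{\|\widehat g-\bar g\|}{\|g-\bar g\|},$$
with $0/0=0$. The supremum is over all experiments and all finite linear combinations $g$ of values $f(x,t)$ with $t\ge L$. Let also
$$\varepsilon(L)=\sup\|\widehat g-\bar g\|,$$
where now $g=f(x,L)$, $K_{\rm s}(x,x)=1$, and all measurements precede $L$.

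Both quantities depend only on $h$ and the clock, and $\varepsilon\le\rho\le1$. By Pythagoras' theorem, $1/(1-\rho(L)^2)$ is the worst factor by which a buffer of duration $L$ increases the mean square error. The quantity $\varepsilon$ is the absolute loss for a single point forecast.

Neither supremum changes if we require $\sigma>0$ and a strictly positive definite $K_{\rm s}$. Indeed, add $\eta$ to $\sigma^2$ and $\eta\mathbf 1_{x=x'}$ to $K_{\rm s}$. Each posterior variance is an infimum of quadratic forms that decrease as $\eta\downarrow0$, so it converges to its value at $\eta=0$.

The *rate* of a function $e(L)$ is $\liminf_{L\to\infty}-L^{-1}\log e(L)$. We call its reciprocal the *memory*.

## 4 Exact Loss of a Finite Buffer

The supremum over spatial kernels and sampling patterns reduces to an interpolation problem in time. Define
$$c(L)=\inf\big\{\|\chi\|_h:\ \chi(t)=-1\text{ for }t\le0,\quad\chi(t)=1\text{ for }t\ge L\big\}. \tag{2}$$

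**Proposition 4 (Exact loss).** On either clock and for every $L$,
$$\rho(L)=\frac{c(L)^2-1}{c(L)^2+1},$$
with $\rho(L)=1$ if $c(L)=\infty$. The supremum is approached by a single sensor moving on a Euclidean unit sphere, with $K_{\rm s}(x,x')=x^\top x'$. Moreover, the bound $\|\widehat g-\bar g\|\le\rho(L)\|g-\bar g\|$ holds for any zero-mean Gaussian noise that is independent of $f$ and independent across instants.

Thus any transition $\chi$ from $-1$ to $1$ certifies a buffer for all experiments at once, and the best such certificate is tight. As a first consequence, we can say when a buffer independent of the sensors exists for every accuracy.

**Proposition 5 (Uniform forgetting).** On the periodic clock, $\rho(L)\to0$ if and only if $\log S\in\mathrm{VMO}$.

For instance, every continuous positive spectrum has this property.

## 5 The Forgetting Rate

Call $\gamma\ge0$ *admissible* if $h(\tau)\cosh(\gamma\tau)$ is a covariance on $\mathbb T$, and let
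$$\gamma_*=\sup\{\gamma:\ \gamma\text{ is admissible}\}.$$
The admissible set is closed. It is an interval, because $\cosh(\gamma'\tau)/\cosh(\gamma\tau)$ is a covariance for $0\le\gamma'<\gamma$. Admissibility implies $|h(\tau)|\cosh(\gamma\tau)\le1$. Hence $\gamma_*\le\beta$, and $\gamma_*=\infty$ only for white noise. By (1),
$$\gamma\in[0,\beta)\text{ is admissible}\iff\operatorname{Re}S(\xi+i\gamma)\ge0\ \text{ for all real }\xi. \tag{3}$$

**Proposition 6 (Optimal forgetting rate).**

(i) On the periodic clock, both $\rho$ and $\varepsilon$ have rate $\gamma_*$. If $0<\gamma_*<\infty$, then $S$ is continuous and positive, and
$$\rho(L)\le2\sqrt{\frac{\max S}{\min S}}\;e^{-\gamma_*L}.$$

(ii) On either clock, if $h$ is rational, then $0<\gamma_*<\infty$ and there is a constant $C$, depending only on $h$ and the clock, such that
$$C^{-1}e^{-\gamma_*L}\le\varepsilon(L)\le\rho(L)\le Ce^{-\gamma_*L}\qquad\text{for all }L.$$
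The lower bound is achieved by one sensor moving at constant (possibly zero) speed on the unit circle, with $K_{\rm s}(x,x')=x^\top x'$.

For rational $h$, the shortest buffer that always keeps the mean square error within a factor $1+\eta$ of the optimum therefore has duration
$$L=\frac{1}{2\gamma_*}\log\frac1\eta+O(1)\qquad(\eta\to0).$$

**Remark 7 (Standard spatial kernels).** The worst rate for $\rho$ already occurs for any nonconstant, twice continuously differentiable isotropic kernel on $\mathbb R^2$, such as the Gaussian one. Let $x(t)$ be the circular path in (ii), and place two noiseless sensors at $0$ and $\delta x(t)$. As $\delta\to0$ their difference quotient tends in mean square to $x(t)^\top\nabla f(0,t)$. This process is independent of $f(0,\cdot)$ and, up to scale, has the law of the one in (ii). The limiting covariance matrices are nonsingular, so the partial correlations converge.

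**Example 8 (Exponential kernels).** Let $h(\tau)=e^{-|\tau|/\sigma_t}\cos(\omega_0\tau)$, which includes the weather model of [1]. Then
$$h(\tau)\cosh(\tau/\sigma_t)=\tfrac12\big(1+e^{-2|\tau|/\sigma_t}\big)\cos(\omega_0\tau)$$
is a covariance. Hence $\gamma_*=\beta=1/\sigma_t$, and the width of $h$ does set the memory.

**Example 9 (Matérn kernels).** Let $S(\omega)\propto(\kappa^2+\omega^2)^{-r}$ on the free clock, with $r$ a positive integer, so that $\beta=\kappa$. For $\gamma<\kappa$,
$$\max_\xi\arg\big(\kappa^2+(\xi+i\gamma)^2\big)=\max_\xi\arctan\frac{2\xi\gamma}{\kappa^2-\gamma^2+\xi^2}=\arcsin\frac\gamma\kappa. \tag{4}$$
By (3), $\gamma$ is admissible exactly when $r\arcsin(\gamma/\kappa)\le\pi/2$. Therefore
$$\gamma_*=\kappa\sin\frac{\pi}{2r}.$$
For large $r$ the memory exceeds $1/\beta$ by a factor of about $2r/\pi$.

**Example 10 (Gaussian kernel).** Let $h(\tau)=e^{-\tau^2/\sigma_t^2}$ on the periodic clock, and put $q=e^{-T^2/\sigma_t^2}$. Jacobi's triple product gives
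$$S\big(\xi+iT/\sigma_t^2\big)=(1+e^{-i\xi T})\prod_{n\ge1}(1-q^{2n})\,\big|1+q^{2n}e^{i\xi T}\big|^2.$$
The real part is nonnegative and vanishes at $\xi=\pi/T$. By the minimum principle, $\operatorname{Re}S$ cannot be nonnegative on a wider strip. Thus $\gamma_*=T/\sigma_t^2$, although $\beta=\infty$. The worst-case memory $\sigma_t^2/T$ is not bounded by any fixed multiple of $\sigma_t$ as sampling gets faster.

## 6 Fixed versus Moving Sensors

In this section the clock is periodic. A *fixed array* measures the same list of locations at every instant of an interval $[t_0,L)$. Let $\varepsilon_{\rm fix}(L)$ be the supremum defining $\varepsilon(L)$ restricted to fixed arrays, and let $\gamma_{\rm fix}$ be its rate.

**Proposition 11 (Motion at most doubles the memory).** The rate $\gamma_{\rm fix}$ is the half-width of the largest strip $|\operatorname{Im}z|<\gamma$ to which $S$ extends analytically without taking values in $(-\infty,0]$. It is zero if there is no such strip. Consequently,
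$$\gamma_*\le\gamma_{\rm fix}\le2\gamma_*.$$
The constant $2$ cannot be lowered, even among sampled Matérn kernels.

The two rates mark where the phase of $S$ first reaches $\pi$ and $\pi/2$, unless a zero or a singularity comes first. A fixed array only adds positive constants to multiples of $S$, so it needs a negative value of $S$ to produce a spectral zero. A moving sensor also averages frequency shifts of $S$, so two values with phases $\pm\pi/2$ suffice.

The worst cases above range over all noise levels. A known noise floor only shifts the spectrum.

**Corollary 12 (Prescribed noise floor).** Restrict $\varepsilon$ and $\varepsilon_{\rm fix}$ to experiments with $K_{\rm s}(x,x)\le1$ for all $x$, at most $m$ measurements per instant, and $\sigma\ge\sigma_0>0$. Put $\nu=\sigma_0^2/m$. Their rates are then $\gamma_*$ and $\gamma_{\rm fix}$ computed for the spectrum $(S+\nu)/(1+\nu)$. In particular, they differ by a factor of at most two.

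## 7 Restarting the Kalman Regressor

We recall the model of [1]. Let $\mathcal I$ be a finite location set with nonsingular Gram matrix $\bar K_{\rm s}$. Then $f(\mathcal I,t)=\bar K_{\rm s}^{1/2}\mathbf Z_t$, where the components of $\mathbf Z_t$ are the outputs of independent systems
$$\dot s_i=Fs_i+Gw_i,\qquad Z_{i,t}=Hs_i(t),\qquad s_i(t)\in\mathbb R^r.$$
Here $F$ is stable and $(F,G)$ is controllable. We choose coordinates in which $s_i$ has stationary covariance $I$. The Kalman estimate of $f(\mathcal I,t)$ is extended to any $x$ by multiplying it by $K_{\rm s}(x,\mathcal I)\bar K_{\rm s}^{-1}$.

We assume that the vectors $e^{F\tau}H^\top$, with $0\le\tau\in\mathbb T$, span $\mathbb R^r$. Since $h(\tau)=He^{F\tau}H^\top$, this holds on the free clock whenever the spectrum has order exactly $2r$. It then also holds on the periodic clock, provided no two distinct eigenvalues of $F$ differ by a multiple of $2\pi i/T$.

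**Proposition 13 (Uniform recovery after a restart).** Let $h$ be rational and $\sigma>0$. Start the filter at time $0$ from any square-integrable state estimate $\mu$ and any deterministic covariance $P\succeq0$. Suppose that all later measurements are taken in $\mathcal I$, at instants $\ge\Delta>0$. Let $\widetilde f(x,t)$ be the filter output. Let $\widehat f(x,t)$ be the minimum variance estimate from all data up to $t$, including old data at arbitrary locations. Then, for all $x$ and all $0<t\in\mathbb T$,
$$\|\widetilde f(x,t)-\widehat f(x,t)\|\le C\,(1+|P|)\big(1+|\mathbb E\mu\mu^\top|^{1/2}\big)K_{\rm s}(x,x)^{1/2}\,e^{-\gamma_*t},$$
where $C$ depends only on $(F,G,H)$, $\Delta$ and the clock. On the periodic clock with $\Delta=T$, no larger exponent is possible.

This applies to the adaptive strategy of [1] after its last change of locations. The history before that change enters the bound only through $\mu$ and $P$.

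## 8 Conclusions & Future Works

The worst-case memory of separable GP regression is determined by the temporal kernel, through the largest hyperbolic cosine by which it can be multiplied while remaining a covariance. For smooth kernels this memory can be much longer than the decay of the kernel suggests. Under periodic sampling, sensor motion and missing data account for at most a factor of two.

We have not determined the best constants in Proposition 6, and we have proved Propositions 5 and 11 only on the periodic clock. Sampling locations chosen from the measured values are also left for future work.

## Appendix: Proofs of Propositions

### A.1 Proof of Proposition 4

**Upper bound.** Let $\chi$ be feasible in (2), with $c=\|\chi\|_h<\infty$. For finitely many $t$, let $X_t$ be a linear combination of field values and measurements at instant $t$. If the noise is independent across instants, then
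$$\mathbb EX_tX_u=h(t-u)\,k(t,u)+n_t\mathbf 1_{t=u},$$
with $k$ positive semidefinite and $n_t\ge0$. The Schur product theorem and $|\chi|\le c$ give
$$\Big\|\sum_t\chi(t)X_t\Big\|\le c\,\Big\|\sum_tX_t\Big\|. \tag{5}$$

Let $\mathcal O$ and $\mathcal B$ be the spans of the measurements with $t\le0$ and with $0<t<L$. Let $\mathcal F$ be the span of the measurements and field values with $t\ge L$, and let $Q$ be the orthogonal projection onto $\mathcal B^\perp$.

For $p\in\mathcal F$, $o\in\mathcal O$ and $b\in\mathcal B$, inequality (5) reads $\|p-o+b'\|\le c\|p+o+b\|$ for some $b'\in\mathcal B$. Minimizing over $b$ gives
$$\|Qp-Qo\|\le c\,\|Qp+Qo\|.$$
Apply this with $Qp$ and $Qo$ normalized, and with both signs of $o$. We obtain
$$|\mathbb E[Qp\,Qo]|\le\rho_c\|Qp\|\|Qo\|,\qquad\rho_c=\frac{c^2-1}{c^2+1}.$$
Hence $\|p+o+b\|^2\ge\|Qp+Qo\|^2\ge(1-\rho_c^2)\|Qp\|^2$.

Now write $g-\widehat g=p+o+b$, where $p$ is $g$ minus a combination of measurements at instants $\ge L$. Then $\|Qp\|\ge\|g-\bar g\|$, so $\|g-\widehat g\|^2\ge(1-\rho_c^2)\|g-\bar g\|^2$. By Pythagoras' theorem, $\|\widehat g-\bar g\|\le\rho_c\|g-\bar g\|$.

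**Lower bound.** Let $D\subset\mathbb T$ be finite and contain $0$ and $L$. Put $\Gamma=\Gamma_D$, and let $c_D$ be the value of (2) restricted to $D$:
$$c_D=\min_\chi\big|\Gamma^{1/2}\operatorname{diag}(\chi)\Gamma^{-1/2}\big|.$$
We have $c(L)=\sup_Dc_D$. Indeed, suppose $c=\sup_Dc_D$ is finite. For each $D$, the feasible $\chi\in[-c,c]^{\mathbb T}$ whose restriction to $D$ has norm at most $c$ form a compact set. These sets have the finite intersection property, so $c(L)\le c$. The reverse inequality is clear.

The nuclear norm is dual to the operator norm. By the Hahn–Banach theorem, there is a matrix of nuclear norm one whose trace pairing with $\Gamma^{1/2}\operatorname{diag}(\chi)\Gamma^{-1/2}$ equals $c_D$ for *every* feasible $\chi$. Factor it as $AB^\top$, with $A$ and $B$ of Frobenius norm one. Let $w_t^\top$ and $u_t^\top$ be the rows of $\Gamma^{-1/2}A$ and $\Gamma^{-1/2}B$.

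Let $\mathbf Z_t$ have independent components with covariance $h$, and set
$$Y_t=u_t^\top\mathbf Z_t,\qquad X=\sum_{t\in D}w_t^\top\mathbf Z_t.$$
Then $\|X\|=\|\sum_tY_t\|=1$, and for every feasible $\chi$,
$$\mathbb E\Big[X\sum_t\chi(t)Y_t\Big]=\operatorname{tr}\big(A^\top\Gamma^{1/2}\operatorname{diag}(\chi)\Gamma^{-1/2}B\big)=c_D.$$
The values $\chi(t)$ with $0<t<L$ are free, so $X$ is orthogonal to the corresponding $Y_t$.

Consider the field $f(x,t)=x^\top\mathbf Z_t$. At each $t\in D$ with $t<L$ and $u_t\ne0$, measure it without noise at $u_t/|u_t|$. Put $g=\sum_{t\ge L}Y_t$ and $o=\sum_{t\le0}Y_t$. Since $X\perp\mathcal B$,
$$\|Qg+Qo\|\le1,\qquad\|Qg-Qo\|\ge\mathbb E[X(g-o)]=c_D.$$
The variable $\widehat g-\bar g$ is the projection of $Qg$ onto $Q\mathcal O$, so $|\mathbb E[Qg\,Qo]|\le\rho(L)\|Qg\|\|Qo\|$. With $v=\|Qg\|^2+\|Qo\|^2$, we get
$$(1-\rho(L))\,v\le1,\qquad c_D^2\le(1+\rho(L))\,v.$$
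Thus $(1-\rho(L))c_D^2\le1+\rho(L)$. Taking the supremum over $D$ completes the proof. ∎

### A.2 Proof of Proposition 5

We work in the closed span of a scalar sequence $Z_t$ with covariance $h$. Let $U$ be its unitary shift.

**Sufficiency.** Let $\log S\in\mathrm{VMO}$. Let $\chi_j$ equal $-1$ for $t<jT$ and $1$ otherwise. By (HS2), $M_{\chi_0}$ is bounded, and $E=(I-M_{\chi_0})/2$ is a bounded oblique projection onto the span over $t<0$.

Let $\Pi_L$ be the orthogonal projection onto the span over $t\ge L$. Checking on the past and on the future separately gives
$$M_{\chi_0}=(2\Pi_0-I)+N,\qquad N=-2\Pi_0E.$$
The operator $N$ is compact, because $\Pi_0-\Pi_L$ has finite rank and $|\Pi_LE|\to0$ by (HS1).

The function $n^{-1}\sum_{j=1}^n\chi_j$ is feasible for $L=nT$. Since $2\Pi_0-I$ is unitary,
$$c(nT)\le1+\Big|\frac1n\sum_{j=1}^nU^jNU^{-j}\Big|.$$
To see that the last term tends to zero, it suffices by approximation to replace $N$ by a rank-one operator $X\otimes X'$, where the sequences $U^jX$ and $U^jX'$ have bounded spectral densities. Such vectors are dense, since they correspond to $S^{-1/2}L^\infty$ in $L^2(S)$. Both sequences then have bounded Gram operators, so $|\sum_{j=1}^nU^jX\otimes U^jX'|$ is bounded in $n$. Hence $c(nT)\to1$, and Proposition 4 applies.

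**Necessity.** Suppose $\rho(L)\to0$. Experiments with one location and only old measurements show that $Z$ is completely regular. So $S=|p|^2e^\varphi$ as in (HS1), and we must show that $p$ has no zeros.

Suppose $p(e^{i\omega_0T})=0$. Then $1/S$ is not integrable near $\omega_0$. Otherwise $1/|p|=S^{-1/2}e^{\varphi/2}$ would be integrable there, by the Cauchy–Schwarz inequality.

By Proposition 4, for some $L$ there is a feasible $\chi$ of finite norm. Then $d(t)=\chi(t+T)-\chi(t)$ is a nonzero multiplier with finite support $D$. For every $u$ the function $d(t)h(t-u)$ lies in the RKHS. Its Fourier transform is continuous, so it must vanish at $\omega_0$:
$$\sum_{t\in D}h(t-u)\,d(t)e^{-i\omega_0t}=0\qquad\text{for all }u.$$
This contradicts the nonsingularity of $\Gamma_D$. ∎

### A.3 A lemma on scalar prediction

Let $Y$ be a Gaussian sequence on $T\mathbb Z$ with spectral density $W$, where $\inf W>0$. For $L=nT$ put
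$$e_n(W)=\big\|\mathbb E[Y_L\mid Y_t,\ t<L]-\mathbb E[Y_L\mid Y_t,\ 0<t<L]\big\|.$$
By (K), this is the distance in $L^2(W)$ from $1-a(\zeta)$ to the span of $\zeta,\dots,\zeta^{n-1}$. Therefore
$$(\inf W)\sum_{j\ge n}a_j^2\le e_n(W)^2\le(\sup W)\sum_{j\ge n}a_j^2. \tag{6}$$

**Lemma 14.** Let $W$ be a nonzero even spectral density and let $\gamma>0$. Suppose that $e_n(W+s)=O(e^{-\gamma nT})$ for each $s>0$. Then $W$ extends analytically to $|\operatorname{Im}z|<\gamma$ and takes no value in $(-\infty,0]$ there.

*Proof.* By (6), the filter $a$ of $W+s$ is analytic for $|\zeta|<e^{\gamma T}$. So
$$R_s(z)=e^{-\ell_0}a(e^{izT})a(e^{-izT})$$
is analytic in the strip and equals $1/(W+s)$ almost everywhere on the real axis. Thus $W=1/R_1-1$ extends meromorphically, and $(W+s)R_s\equiv1$ shows that $W$ omits $-s$ for every $s>0$.

A nonconstant meromorphic function is an open map into the Riemann sphere. If it omits $(-\infty,0)$, it therefore omits $0$ and $\infty$ as well. If $W$ is constant, it is positive. ∎

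### A.4 Proof of Proposition 6

If $\gamma_*=\infty$, the field is white in time and $\rho=\varepsilon=0$. Assume from now on that $\gamma_*<\infty$.

**Step 1: upper bounds.** Suppose $\gamma=\gamma_*>0$ and let $\phi(t)=\tanh(\gamma(t-L/2))$. Then
$$\big(1-\phi(t)\phi(u)\big)h(t-u)=\frac{h(t-u)\cosh(\gamma(t-u))}{\cosh(\gamma(t-L/2))\cosh(\gamma(u-L/2))}$$
is positive semidefinite, so $\|\phi\|_h\le1$. Whenever $\phi+\psi$ is feasible in (2), Proposition 4 gives
$$\rho(L)\le c(L)-1\le\|\psi\|_h.$$

On the periodic clock, $h$ is the product of $\operatorname{sech}(\gamma\tau)$ and a covariance. So $S$ is the convolution of a probability measure with the spectrum of the sampled hyperbolic secant, which is continuous and positive by Poisson summation. Hence $S$ is continuous and positive. The eigenvalues of every $\Gamma_D$ lie in $[\min S,\max S]$, which gives
$$\|\psi\|_h\le\sqrt{\max S/\min S}\ \sup|\psi|.$$
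Take $\psi=-1-\phi$ for $t\le0$, $\psi=1-\phi$ for $t\ge L$, and $\psi=0$ in between. Then $\sup|\psi|\le2e^{-\gamma L}$, which proves the bound in (i).

On the free clock with $h$ rational, $S$ is comparable to $(1+\omega^2)^{-p}$ for an integer $p\ge1$. The RKHS is then the Sobolev space of order $p$, with an equivalent norm. By Leibniz's rule, $\|\psi\|_h\le C\max_{j\le p}\sup|\psi^{(j)}|$. Fix a smooth $\vartheta$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$. For $L\ge1$ take
$$\psi(t)=(1-\phi(t))\,\vartheta(t-L)-(1+\phi(t))\,\vartheta(-t).$$
Then $\phi+\psi$ is feasible, and $\psi$ and its first $p$ derivatives are uniformly $O(e^{-\gamma L})$. For $L<1$ use $\rho\le1$.

**Step 2: the circling sensor.** Take $K_{\rm s}(x,x')=x^\top x'$ and $x(t)=(\cos\xi t,\sin\xi t)$. The process $Y_t=f(x(t),t)$ is stationary, with covariance and spectrum
$$k(\tau)=h(\tau)\cos(\xi\tau),\qquad W_\xi(\omega)=\tfrac12\big(S(\omega-\xi)+S(\omega+\xi)\big).$$

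On the periodic clock, observe $Y$ with noise variance $s$ over a longer and longer past. This gives $e_n(W_\xi+s)\le\varepsilon(nT)$. Let $\gamma>0$ be smaller than the rate of $\varepsilon$. Lemma 14 with $\xi=0$ shows that $S$ is analytic for $|\operatorname{Im}z|<\gamma$, so $\beta\ge\gamma$.

For any $\xi$ and $0\le b<\gamma$, the lemma also shows that the real number $W_\xi(ib)=\operatorname{Re}S(\xi+ib)$ is positive. By (3), $\gamma_*\ge\gamma$. So the rate of $\varepsilon$ is at most $\gamma_*$. Together with Step 1 and $\varepsilon\le\rho\le1$, this proves (i).

**Step 3: rational kernels.** Now let $h$ be rational, on either clock, so that $\beta>0$. The set of $\gamma\in[0,\beta)$ such that $\operatorname{Re}S(\xi+i\gamma)>0$ for all $\xi$ contains $0$ and is relatively open. On the periodic clock this follows from periodicity. On the free clock it follows from $S(z)\sim Cz^{-2p}$, $C>0$, which leaves only a compact range of $\xi$ to consider.

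Hence $\gamma_*>0$, and Step 1 gives the upper bound in (ii). Moreover, either $\gamma_*=\beta$, or $\gamma_*<\beta$ and $\operatorname{Re}S(\xi+i\gamma_*)=0$ for some $\xi$.

Suppose first that $\gamma_*=\beta$. A single old measurement at the target location gives $\varepsilon(L)\ge\sup_{\tau\ge L}|h(\tau)|$. For large $\tau$, $h$ is an exponential polynomial with a mode $e^{\lambda\tau}$, $\operatorname{Re}\lambda=-\beta$. A fixed finite combination of forward shifts of $h$ isolates this mode. Thus $\sup_{\tau\ge L}|h(\tau)|\ge C^{-1}e^{-\beta L}$.

**Step 4: the case $\gamma=\gamma_*<\beta$.** Use the noiseless circling sensor, with $\operatorname{Re}S(\xi+i\gamma)=0$. Let $Q$ project orthogonally onto the complement of the closed span of $\{Y_u:0<u<L\}$. We first note that
$$|\mathbb E[(QY_s)\,Y_t]|\le\varepsilon(L)\qquad(t\le0,\ s\ge L). \tag{7}$$
Indeed, if we condition only on a finite set $D\subset(0,L)$, the left side is at most $\|\mathbb E[Y_s\mid Y_D,Y_t]-\mathbb E[Y_s\mid Y_D]\|$. Dropping the instants $\le s-L$ from the second expectation can only increase this norm, and after a time shift the result is at most $\varepsilon(L)$. Letting $D$ increase to a dense subset of $(0,L)\cap\mathbb T$ proves (7).

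Let $X$ belong to the closed span of $\{Y_u:u>0\}$. By rationality, the function $t\mapsto\mathbb E[XY_t]$ on $t\le0$ lies in a fixed finite-dimensional space, spanned by the functions $k(u-t)$ with $u>0$. Its elements are $O(e^{-b|t|})$ for some $b>\gamma$. Equivalence of norms on that space gives
$$\Big|\int_{t\le0}e^{-\gamma t}\,\mathbb E[XY_t]\,dt\Big|\le C_1\sup_{t\le0}|\mathbb E[XY_t]|, \tag{8}$$
with $C_1$ independent of $X$. We also have
$$\int_{\mathbb T}e^{-\gamma t}\,\mathbb E[XY_t]\,dt=0. \tag{9}$$
For $X=Y_u$ this follows from (1) and the choice of $\xi$. It extends to the closed span because, by (8), the left side is continuous in $X$.

Now take
$$V=\int_{s\ge L}e^{-\gamma(s-L)}Y_s\,ds,\qquad X=QV.$$
In (9), the range $0<t<L$ contributes zero, and the range $t\ge L$ contributes $e^{-\gamma L}\mathbb E[XV]=e^{-\gamma L}\|X\|^2$. By (7) and (8),
$$e^{-\gamma L}\|X\|^2\le C_1\,\varepsilon(L)\int_{s\ge0}e^{-\gamma s}ds.$$

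It remains to bound $\|X\|$ from below, uniformly in $L$. Write $Y_t=\int_{u\le t}w(t-u)\,dB_u$, where $dB$ is white noise and $w$ is the impulse response of the minimum-phase spectral factor of $W_\xi$. Minimum phase implies $\widehat w:=\int_{\tau\ge0}w(\tau)e^{-\gamma\tau}d\tau\ne0$. The part of $V$ driven by the noise at instants $\ge L$ is
$$\widehat w\int_{u\ge L}e^{-\gamma(u-L)}dB_u.$$
That noise is orthogonal to all $Y_t$ with $t<L$. Hence $\|X\|^2\ge\widehat w^2\int_{u\ge0}e^{-2\gamma u}du>0$, which completes the proof of (ii). ∎

### A.5 Proof of Proposition 11

Let $\gamma_0$ be the half-width described in the statement.

**The rate equals $\gamma_0$.** One fixed sensor gives $e_n(S+s)\le\varepsilon_{\rm fix}(nT)$ for all $s>0$. Lemma 14 then yields $\gamma_{\rm fix}\le\gamma_0$.

Conversely, let $0<\gamma<\gamma'<\gamma_0$. On $|\operatorname{Im}z|\le\gamma'$ the values of $S$ form a compact subset of $\mathbb C\setminus(-\infty,0]$, a domain that is star-shaped about $1$. Hence, on this strip,
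$$\Big|\log\frac{S+s}{1+s}\Big|=\Big|\log\Big(1+\frac{S-1}{1+s}\Big)\Big|\le\frac{C}{1+s}\qquad\text{for all }s\ge0.$$
So the Fourier coefficients of $\log(S+s)$ satisfy $|\ell_j|\le Ce^{-\gamma'jT}/(1+s)$ for $j\ge1$. By (K), $|a(\zeta)-1|\le C'/(1+s)$ on $|\zeta|=e^{\gamma T}$. Cauchy's estimate and (6) give $e_n(S+s)\le C''e^{-\gamma nT}$, uniformly in $s\ge0$.

For a fixed array, diagonalize its Gram matrix and let $\lambda_i$ be the positive eigenvalues. The informative data become independent processes $Z_i$ with covariance $h$, observed with noise variances $\sigma^2/\lambda_i$. Also, $f(x,L)$ equals $\sum_i\alpha_iZ_{i,L}$ plus a variable independent of the data, with $\sum_i\alpha_i^2\le1$. Therefore
$$\|\widehat g-\bar g\|^2\le\sum_i\alpha_i^2\,e_n(S+\sigma^2/\lambda_i)^2\le(C'')^2e^{-2\gamma L}.$$
This proves $\gamma_{\rm fix}=\gamma_0$.

**The factor two.** Since $\varepsilon_{\rm fix}\le\varepsilon$, we have $\gamma_*\le\gamma_{\rm fix}$. Let $0<\gamma<\gamma_{\rm fix}$. On the strip $0\le\operatorname{Im}z\le\gamma$, the function $\arg S$ is harmonic, periodic and bounded by $\pi$ in modulus, and it vanishes on the real axis. The maximum principle gives
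$$|\arg S(z)|\le\pi\operatorname{Im}z/\gamma.$$
Thus $\operatorname{Re}S\ge0$ on $\operatorname{Im}z=\gamma/2$, and (3) gives $\gamma_*\ge\gamma/2$.

**Sharpness.** Take $S_0(z)=(\kappa^2+z^2)^{-r}$ with $r\ge3$. The spectrum of the kernel sampled with period $T$ is proportional to $S_T(z)=\sum_{j\in\mathbb Z}S_0(z+2\pi j/T)$.

A value $\gamma$ that is admissible along a sequence $T\to0$ is admissible on $\mathbb R$, by continuity of $h$. Example 9 therefore gives
$$\limsup_{T\to0}\gamma_*\le\kappa\sin\frac\pi{2r}.$$

Next fix $\gamma<\kappa\sin(\pi/r)$. By (4), $S_0$ avoids $(-\infty,0]$ on $|\operatorname{Im}z|\le\gamma$. Choose $R$ so that $\operatorname{Re}S_0>0$ in this strip whenever $|\operatorname{Re}z|\ge R$. For $R\le|\operatorname{Re}z|\le\pi/T$, every term of $S_T$ has positive real part. For $|\operatorname{Re}z|\le R$, $S_T$ converges uniformly to $S_0$. So $S_T$ avoids $(-\infty,0]$ in the whole strip when $T$ is small. Consequently,
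$$\liminf_{T\to0}\frac{\gamma_{\rm fix}}{\gamma_*}\ge\frac{\sin(\pi/r)}{\sin(\pi/(2r))}=2\cos\frac{\pi}{2r},$$
which tends to $2$ as $r\to\infty$. ∎

### A.6 Proof of Corollary 12

The Gram matrix $\bar K_t$ of the locations measured at instant $t$ satisfies $\nu\bar K_t\preceq\sigma^2I$. The data can therefore be represented as measurements of $f+\sqrt\nu\,f_0$, plus further noise that is independent across instants. Here $f_0$ is independent of $f$, is white in time, and has spatial kernel $K_{\rm s}$.

The new field has temporal spectrum $S+\nu$. Its forecasts at $L$ coincide with those of $f$, because $f_0(\cdot,L)$ is independent of earlier data. Propositions 4 and 6 then give the required upper bound on the restricted $\varepsilon$. For fixed arrays we have $\sigma^2/\lambda_i\ge\nu$, so the upper bound in A.5 applies with $S+\nu$ in place of $S$.

Conversely, $m$ co-located sensors with $\sigma>\sigma_0$ act as one sensor with noise variance $\nu+s$, where $s>0$ is arbitrary. The lower bounds follow by applying Lemma 14 to $W_\xi+\nu$, as in Step 2 of A.4, and to $S+\nu$, as in A.5. ∎

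### A.7 Proof of Proposition 13

Let $\theta\sim\mathcal N(0,I)$ be the stacked true state at time $0$, and let $y$ collect the measurements in $(0,t]$. Put
$$g=K_{\rm s}(x,\mathcal I)\bar K_{\rm s}^{-1}f(\mathcal I,t),\qquad\kappa_x=K_{\rm s}(x,x)^{1/2}.$$
Then $\|g\|\le\kappa_x$, and $f(x,t)-g$ is independent of $y$ by separability. So $\bar g=\mathbb E[g\mid y]$ is the truncated estimate of $f(x,t)$, and
$$\|\widehat f(x,t)-\bar g\|\le\rho(t)\kappa_x. \tag{10}$$

Write $y=O\theta+n$, where $n$ is independent of $\theta$ and has covariance $\Lambda\succ0$. Put $J=O^\top\Lambda^{-1}O$ and $\eta=O^\top\Lambda^{-1}y$, and write $\mathbb E[g\mid\theta,y]=b^\top\theta+d^\top y$. The filter computes the posterior mean of $g$ under the prior $\mathcal N(\mu,P)$ for $\theta$. Hence
$$\widetilde f(x,t)-\bar g=b^\top\Big(\mu+P(I+JP)^{-1}(\eta-J\mu)-(I+J)^{-1}\eta\Big).$$

The data depend on $\theta$ only through the state at time $\Delta$, so
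$$(I+J)^{-1}=\operatorname{Var}(\theta\mid y)\succeq\delta I,\qquad\delta=1-|e^{F\Delta}|^2.$$
Here $\delta>0$, because $I-e^{F\Delta}e^{F^\top\Delta}$ is the controllability Gramian. Using $|J|\le1/\delta$, $\operatorname{Var}\eta=J+J^2$ and $|P(I+JP)^{-1}|\le|P|$, we obtain
$$\|\widetilde f(x,t)-\bar g\|\le C_\delta\,|b|\,(1+|P|)\big(1+|\mathbb E\mu\mu^\top|^{1/2}\big). \tag{11}$$

To bound $b$, let $\alpha=\mathbb E[\theta(g-\bar g)]=(I+J)^{-1}b$, with blocks $\alpha_i\in\mathbb R^r$. By the Markov property, for $\tau\ge0$,
$$\mathbb E[Z_{i,-\tau}(g-\bar g)]=(e^{F\tau}H^\top)^\top\alpha_i.$$
The variables $Z_{i,-\tau}$ are orthonormal and are linear combinations of old field values. Apply Proposition 4 with those values as noiseless old measurements. Bessel's inequality then gives
$$\sum_i\big((e^{F\tau}H^\top)^\top\alpha_i\big)^2\le\rho(t)^2\kappa_x^2.$$
Sum this over $r$ lags for which the vectors $e^{F\tau}H^\top$ form a basis. It follows that $|b|\le|\alpha|/\delta\le C\rho(t)\kappa_x$, with $C$ independent of $\mathcal I$, $K_{\rm s}$, $\sigma$ and the sampling pattern. Combining this with (10), (11) and Proposition 6(ii) proves the bound.

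Finally, the choice $\mu=0$, $P=I$ produces the truncated estimate. On the periodic clock with $\Delta=T$, every experiment with $\sigma>0$ and strictly positive definite $K_{\rm s}$ is covered by taking $\mathcal I$ to contain all its locations. The lower bound on $\varepsilon$ in Proposition 6(ii) therefore excludes any larger exponent. ∎
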